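\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pt}{\partial_t}
\newcommand{\px}{\partial_x}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\TV}{Tot.Var.}

\title{Local exact boundary controllability of entropy solutions to hyperbolic systems of conservation laws with a zero eigenvalue: geometric criteria}
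\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-dimensional hyperbolic systems of conservation laws with eigenvalues of constant multiplicity, one of which may vanish, even identically. The controls act only at the two ends of the interval, the data are close to an equilibrium, and the time is large. For linearly degenerate systems we prove that local exact controllability in $BV$ holds if and only if every local orbit of the equilibrium under the eigenvectors of the other families is a neighborhood of it or contains a state without zero eigenvalue. For an arbitrary smooth flux, the Lie bracket condition on these eigenvectors implies local exact controllability of Lipschitz data by entropy solutions. For Lipschitz data we also obtain a necessary and sufficient condition when the flux is analytic, each field is genuinely nonlinear or linearly degenerate, and one eigenvalue is identically zero. By contrast, whenever an eigenvalue is identically zero, there are arbitrarily small $C^1$ states that no Lipschitz solution reaches from the equilibrium. Thus a question of Coron, Glass and Wang has a negative answer for $C^1$ solutions and, under the above conditions, a positive answer for entropy solutions.
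\end{abstract}

\section{Introduction}
We are concerned with the system of $n$ conservation laws
\begin{equation}\label{e:sys}
\pt u+\px f(u)=0,\qquad 0<t<T,\quad 0<x<L,
\end{equation}
where $f$ is of class $C^\infty$ on a connected open set $\Omega\subset\R^n$ containing $0$. A system $\pt H(u)+\px G(u)=0$ with $DH$ invertible takes this form locally in the unknown $H(u)$. We ask whether boundary controls can drive every state near $0$ to every other one when a characteristic speed vanishes.

\subsection{Preliminary assumptions and definitions}
Let $A=Df$. We make the following assumptions throughout.

\textbf{(H1)} For every $u\in\Omega$, the matrix $A(u)$ is diagonalizable over $\R$.

\textbf{(H2)} Its distinct eigenvalues $\la_i(u)$ have constant multiplicities. We write $E_i(u)$ for the eigenspaces and $P_i(u)$ for the spectral projections.

\textbf{(H3)} One eigenvalue is denoted by $\la_0$. The others, which we call \emph{moving}, do not vanish in $\Omega$. We fix smooth eigenvector fields $r_1,\dots,r_m$ which form a basis of $\bigoplus_{i\ne0}E_i$ at every state.

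Nothing is assumed on $\la_0$, so (H3) always holds after shrinking $\Omega$. An eigenvalue is \emph{linearly degenerate} if $D\la_i$ vanishes on $E_i$. It is \emph{genuinely nonlinear} if it is simple and $D\la_i$ vanishes on $E_i$ at no state. We denote by $\Lie(u)$ the span at $u$ of $r_1,\dots,r_m$ and all their iterated Lie brackets. The ball of radius $\rho$ centered at $0$ is $B_\rho$, and $\|v\|_{BV}=\sup|v|+\TV(v)$.

\begin{definition}\label{d:sol}
Let $u\in C([0,T];L^1(0,L))$ be a distributional solution of \eqref{e:sys} with values in a compact subset of $\Omega$ and with $\sup_t\|u(t)\|_{BV}<\infty$. By the equation, $u$ is a $BV$ function of $(t,x)$. We call $u$ an \emph{entropy solution} if at $\mathcal H^1$-almost every jump point the left state, the speed and the right state satisfy Lax's condition $\la_i(u^L)\ge s\ge\la_i(u^R)$ for some $i$.
\end{definition}

The jumps of the solutions constructed below are contact discontinuities or weak genuinely nonlinear shocks, so these solutions satisfy every convex entropy inequality. Conversely, for small solutions and genuinely nonlinear or linearly degenerate fields, the inequality for one uniformly convex entropy implies Lax's condition; see \cite[Chapter 8]{Daf}.

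\begin{definition}\label{d:ctrl}
Let $X$ be $BV(0,L)$ or $W^{1,\infty}(0,L)$. System \eqref{e:sys} is \emph{locally exactly controllable for data in $X$} if for every $\rho>0$ there are $T,\delta>0$ such that, whenever $\|u_0\|_X,\|u_1\|_X\le\delta$, some entropy solution satisfies
\begin{equation}\label{e:goal}
u(0)=u_0,\qquad u(T)=u_1,\qquad \sup_{0\le t\le T}\|u(t)\|_{BV}\le\rho .
\end{equation}
\end{definition}

As in \cite{CGW,Gl07,Gl14,ZLH1}, the controls are the traces of $u$ at $x=0$ and $x=L$; see also Remark \ref{r:bc}. Our criteria involve the following finite-dimensional objects.

\begin{definition}\label{d:chain}
A \emph{wave} leads from a state $a$ to a state $b=\Phi(\sigma,a)$, where the \emph{wave map} $\Phi$ is of one of two types.
\begin{enumerate}
\item[(W)] $\Phi$ is the flow of one of the fields $r_1,\dots,r_m$, and $\sigma\in\R$. The wave is a \emph{contact} if the corresponding eigenvalue is linearly degenerate near $a$ and $\sigma$ is small.
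\item[(S)] $\Phi(\cdot,u)$ is the Hugoniot curve of a moving eigenvalue which is genuinely nonlinear near $a$, and $\sigma>0$ is small. The curve is oriented so that an observer at fixed $x$ sees $a$ before, and $b$ after, the passage of an admissible \emph{shock}.
\end{enumerate}
Here ``small'' means that Lemma \ref{l:RH} applies. Contacts and shocks are called \emph{fronts}. A \emph{chain} is a sequence of waves $a_k=\Phi_k(\sigma_k,a_{k-1})$, $1\le k\le N$, with $N\ge0$. It \emph{lies in $U$} if the arcs of the wave curves joining its consecutive states do. Its \emph{end-point map} is $\cE:(\sigma_1,\dots,\sigma_N)\mapsto a_N$, with $a_0$ fixed, and its \emph{rank} is the rank of $D\cE$. For an open neighborhood $U$ of $0$, the \emph{orbit} $\cO_U$ is the set of states reached from $0$ by chains in $U$ made of waves of type (W).
\end{definition}

\subsection{Previous studies and main results}
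When no eigenvalue vanishes, local exact boundary controllability of $C^1$ solutions was established by Li and Rao \cite{LR}; see also \cite{Li}. For entropy solutions with $BV$ data it can fail, as Bressan and Coclite showed \cite{BC}. Tatsien Li and Lei Yu \cite{LY} proved that it holds for linearly degenerate systems with constant multiplicities, a convex entropy and nonzero eigenvalues. Their paper is the starting point of the present one. Zhuo, Liu and Huang \cite{ZLH1} have recently studied strictly hyperbolic systems whose fields are genuinely nonlinear or linearly degenerate. They characterize controllability to \emph{constant} states, with zero speeds allowed. For nonzero speeds, they show that controllability between arbitrary small $BV$ states is equivalent to linear degeneracy.

When $\la_0(0)=0$, the linearized system has a component that the boundary does not influence. Coron, Glass and Wang \cite{CGW} recovered $C^1$ controllability when the moving waves lead to nearby states with $\la_0\neq0$. If $\la_0\equiv0$ there are no such states, and the general theory uses internal controls \cite{LY03}. In \cite[Remark 1.2]{CGW} it is asked whether boundary controllability is possible in that case, even for special models. For gas dynamics in Lagrangian coordinates, where $\la_0\equiv0$, Glass \cite{Gl14} (for $\gamma<5/3$) and Zhuo, Liu and Huang \cite{ZLH2} (for all $\gamma>1$) drive small $BV$ data to constant states of higher entropy. That system is not locally controllable, since the entropy of a particle cannot decrease.

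Our first theorem removes the assumption of nonzero eigenvalues from the two-sided problem of \cite{LY} and replaces it by a necessary and sufficient condition.

\begin{theorem}[\bf Linearly degenerate systems]\label{t:LD}
Assume (H1)--(H3), and let all eigenvalues be linearly degenerate.
\begin{enumerate}[(i)]
\item System \eqref{e:sys} is locally exactly controllable for $BV$ data if and only if, for every open neighborhood $U$ of $0$, the orbit $\cO_U$ is a neighborhood of $0$ or contains a state at which $\la_0\ne0$.
\item Suppose that $\la_0\equiv0$ and that $\dim\Lie(u)$ is constant near $0$. Let $I$ be a submersion near $0$ with $\ker DI=\Lie$, as given by Frobenius' theorem. For every small $\rho>0$ there are $T,\delta>0$ such that, if $\|u_0\|_{BV},\|u_1\|_{BV}\le\delta$, an entropy solution satisfying \eqref{e:goal} exists if and only if $I(u_0(x))=I(u_1(x))$ for a.e.\ $x$.
\end{enumerate}
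\end{theorem}

For Lipschitz data, linear degeneracy is not needed.

\begin{theorem}[\bf General systems]\label{t:gen}
Assume (H1)--(H3).
\begin{enumerate}[(i)]
\item If $\Lie(0)=\R^n$, then \eqref{e:sys} is locally exactly controllable for Lipschitz data.
\item Suppose that $f$ and $r_1,\dots,r_m$ are real analytic, that $\la_0\equiv0$, and that each eigenvalue is genuinely nonlinear or linearly degenerate. Then the following are equivalent:
\begin{enumerate}[(a)]
\item system \eqref{e:sys} is locally exactly controllable for Lipschitz data;
\item for every $\rho>0$, each constant state close enough to $0$ is driven to $0$ in some time by an entropy solution with $\sup_t\|u(t)\|_{BV}\le\rho$;
\item for every open neighborhood $U$ of $0$, the first states of the chains in $U$ that end at $0$ form a neighborhood of $0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Our solutions contain fronts even when the data are smooth. The next theorem shows that $C^1$ solutions, and even Lipschitz ones, cannot give such results.

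\begin{theorem}[\bf Lipschitz solutions do not suffice]\label{t:no}
Let $A$ be a smooth matrix field, not necessarily a Jacobian, satisfying (H1)--(H3) with $\la_0\equiv0$. There are states $u_1$, arbitrarily small in $C^1([0,L])$, such that for no $T>0$ does $\pt u+A(u)\px u=0$ have a Lipschitz solution $u:[0,T]\times[0,L]\to\Omega$ with $u(0)=0$ and $u(T)=u_1$.
\end{theorem}

The construction also connects neighborhoods of distant equilibria. Consider a polytropic gas in Lagrangian coordinates,
\begin{equation}\label{e:gas}
\pt\tau-\px v=0,\qquad \pt v+\px p=0,\qquad \pt E+\px(pv)=0,
\end{equation}
with $\tau>0$, $p=(\gamma-1)(E-v^2/2)/\tau>0$, $\gamma>1$, and entropy $S=\log(p\tau^\gamma)$.

\begin{theorem}[\bf Gas dynamics]\label{t:gas}
Let $a,b$ be constant states of \eqref{e:gas} with $S(b)>S(a)$. There are $T,\delta>0$ such that any $u_0,u_1$ with $\|u_0-a\|_{W^{1,\infty}},\|u_1-b\|_{W^{1,\infty}}\le\delta$ are joined in time $T$ by an entropy solution.
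\end{theorem}

Compared with \cite{Gl14,ZLH2}, the initial state is more regular here, but the target need not be constant.

\begin{remark}
By \cite[Theorem 2.8]{ZLH1}, in the class of systems studied there a genuinely nonlinear field prevents local exact controllability for $BV$ data, whatever the speeds. Theorem \ref{t:LD} therefore decides the last remaining case for that class. Our proofs do not use \cite{ZLH1}. We do not study the minimal control time or one-sided control.
\end{remark}

\subsection{Main ideas of proof and structure of paper}
We use Coron's return method \cite{Cor}. As in Glass \cite{Gl07,Gl14}, the reference solution has discontinuities. It consists of the waves of a chain, which cross the interval one at a time. Since a front passes over every point $x$, the states on its two sides can be perturbed by functions of $x$. If the fronts are far apart in time, a moving characteristic meets at most one of them. The moving components of these perturbations are then independent, and only the standing component passes from one front to the next. The linearized control problem thus becomes one finite-dimensional linear system, to be solved at each $x$. It is solvable without loss of regularity if the chain has rank $n$, and Schauder's theorem gives the nonlinear solution. For \eqref{e:gas}, shocks of modulated strength and Schauder's theorem are used in \cite{ZLH2} to match entropy profiles, within a different construction.

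Section \ref{s:semi} contains the estimates on Lipschitz solutions, the construction of solutions with prescribed traces, and two properties of entropy solutions that yield the necessary conditions. The theorems are proved in Section \ref{s:ctrl}, which ends with examples.

\section{Semi-global solutions}\label{s:semi}
For a Lipschitz function $v$ on an interval we set
\[
\|v\|_p=\sup|v|+\|v'\|_{L^p},\qquad p=1,\infty,
\]
so that $\|v\|_1=\|v\|_{BV}$. Smallness will be measured in the norm $\|\cdot\|_*$. One may always take $*=\infty$, and \emph{one may also take $*=1$ if all eigenvalues are linearly degenerate}. Estimates containing $p$ are asserted for $p=*$ and for $p=\infty$. Constants $C$ do not depend on the data.

\subsection{Preliminaries}
We recall the local structure of the Rankine--Hugoniot relation
\begin{equation}\label{e:RH}
f(v)-f(u)=s(v-u).
\end{equation}
It is due to Lax for simple eigenvalues (see \cite[Chapter 8]{Daf}) and to Boillat \cite{Boi} and Freist\"uhler \cite{Fre} for multiple ones.

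\begin{lemma}\label{l:RH}
A multiple eigenvalue is linearly degenerate. In a small neighborhood of any given state, every solution of \eqref{e:RH} with $v\ne u$ has $s$ close to some $\la_j$, and the following holds.
\begin{enumerate}[(i)]
\item If $\la_j$ is linearly degenerate there, then $E_j=\ker D\pi_j$ for a submersion $\pi_j$ with connected fibers, on which $\la_j$ is constant. For $v\neq u$ and $s$ close to $\la_j$, \eqref{e:RH} holds if and only if $\pi_j(v)=\pi_j(u)$ and $s=\la_j(u)$.
\item If $\la_j$ is genuinely nonlinear there, these solutions form the Hugoniot curves $v=\Phi(\sigma,u)$, $s=s(\sigma,u)$. The maps $\Phi,s$ are smooth, and analytic if $f$ is. They satisfy $\Phi(0,u)=u$ and $0\ne\partial_\sigma\Phi(0,u)\in E_j(u)$. For $\sigma\ne0$, $s$ is an eigenvalue of neither $A(u)$ nor $A(v)$, and Lax's condition selects one sign of $\sigma$.
\end{enumerate}
\end{lemma}

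We use John's decomposition \cite{John}. For a Lipschitz solution of $\pt u+A(u)\px u=0$, put $w_i=P_i(u)\px u$, so that $\px u=\sum w_i$ and $\pt u=-\sum\la_iw_i$. The identity
\[
\pt\big(P_i(u)\px u\big)-\px\big(P_i(u)\pt u\big)=DP_i[\pt u]\,\px u-DP_i[\px u]\,\pt u
\]
holds for smooth functions $u$, hence in distributions for Lipschitz ones. It gives
\begin{equation}\label{e:w}
\pt w_i+\px(\la_iw_i)=Q_i:=\sum_{j\ne l}(\la_l-\la_j)\,DP_i(u)[w_j]\,w_l .
\end{equation}

\subsection{Lipschitz solutions and their traces}
The next lemma shows that, up to a quadratic error, a trace is obtained by carrying the initial data along the true characteristics. For $*=1$ the proof uses Glimm's interaction potential for smooth solutions, a classical device; compare \cite{Br88}.

\begin{lemma}\label{l:cauchy}
Fix $a\in\Omega$ and $T_0,c_0>0$. There are $\delta_0,C>0$ with the following properties. Let $\varphi-a$ be Lipschitz with compact support in $\R$, put $\e_p=\|\varphi-a\|_p$, and assume $\e_*\le\delta_0$.
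\begin{enumerate}[(i)]
\item The Cauchy problem $u(0)=\varphi$ has a unique Lipschitz solution on $[-T_0,T_0]\times\R$, and $\|u(t)-a\|_p\le C\e_p$.
\item Let $t=\gamma(x)$, $0\le x\le L$, be a $C^1$ curve in this strip. Assume that for each $i$ it is either \emph{transversal}, meaning $c_0\le|1-\la_i(u)\gamma'|\le1/c_0$, or an $i$-characteristic. Let $Y_i(x)$ be the position at $t=0$ of the $i$-characteristic through $(\gamma(x),x)$. Then $Y_i$ is monotone with $1/C\le|Y_i'|\le C$ in the first case, and constant in the second. Moreover
\begin{equation}\label{e:trace}
u(\gamma(x),x)-a=\sum_iP_i(a)\big(\varphi(Y_i(x))-a\big)+e(x),\qquad \|e\|_p\le C\e_*\e_p .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Uniqueness follows from the $L^2$ estimate with the symmetrizer $\sum P_i^TP_i$. For the rest it is enough to treat smooth $\varphi$ on a slightly larger strip. Indeed, mollification does not increase $\e_p$, and by (i) the corresponding solutions and their characteristics converge uniformly. A characteristic curve $\gamma$ is approximated by the characteristics through $(\gamma(0),0)$, and the norms are lower semicontinuous. A smooth solution continues as long as it stays near $a$ with bounded gradient, so only a priori bounds are needed. We write them for $t\geq 0$; negative times are treated in the same way.

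Step 1. Let $X_i(t,y)$ be the $i$-characteristic from $(0,y)$ and let $J_i=\partial_yX_i$. Along this curve,
\begin{equation}\label{e:J}
\frac{d}{dt}(J_iw_i)=J_iQ_i,\qquad \frac{d}{dt}\log J_i=\sum_jD\la_i\cdot w_j .
\end{equation}
Put $\omega_i(y)=\int J_i|Q_i|\,dt$. We claim that, with time integrals taken along $i$-characteristics,
\begin{equation}\label{e:claim}
\tfrac12\le J_i\le2,\qquad \|\omega_i\|_{L^p}\le C\e_*\e_p,\qquad \sum_{j\ne i}\int|w_j|\,dt\le C\e_p .
\end{equation}
If $*=\infty$, then $dw_i/dt=O(|\px u|^2)$ along $i$-characteristics. Hence $|\px u|\le C\e_\infty$ up to time $T_0$ for small $\delta_0$, and both (i) and \eqref{e:claim} follow.

Let now $*=1$, and put $q(t)=\int_0^t\!\int_\R\sum_{j\ne l}|w_j||w_l|$. By \eqref{e:w},
\[
\big|\pt|w_i|+\px(\la_i|w_i|)\big|\le|Q_i|,\qquad \sup|u(t)-a|\le\|\px u(t)\|_{L^1}\le C(\e_1+q).
\]
For $\la_j>\la_l$ we deduce
\[
\frac{d}{dt}\iint_{x<y}|w_j(t,x)||w_l(t,y)|\,dx\,dy\le-\int(\la_j-\la_l)|w_j||w_l|\,dx+C(\e_1+q)q' .
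\]
Summing and integrating gives $q\le C(\e_1+q)^2$, so $q\le C\e_1^2$ by continuity. This proves (i) for $p=1$, and also $\|\omega_i\|_{L^1}\le C\e_1^2$.

Let $j\neq i$. When a point moves along an $i$-characteristic, the foot $y$ of the $j$-characteristic through it satisfies $J_j\,dy=(\la_i-\la_j)\,dt$ and is monotone. Therefore
\[
\int|\la_i-\la_j||w_j|\,dt\le\int_\R\big(|w_j(0,y)|+\omega_j(y)\big)\,dy\le C\e_1 .
\]
By linear degeneracy the term $j=i$ in \eqref{e:J} vanishes, so $\frac12\le J_i\le2$. Each product in $Q_i$ has a factor from a family other than $i$, so $\omega_i\le C\e_1\sup|\px u|$. Then \eqref{e:J} yields $\sup|\px u|\le C\e_\infty+C\e_1\sup|\px u|$, that is, $\sup|\px u|\le C\e_\infty$. This completes the proof of (i) and \eqref{e:claim}. Note that $\e_\infty$ need not be small.

Step 2. Differentiating $X_i(\gamma(x),Y_i(x))=x$ gives $J_iY_i'=1-\la_i\gamma'$, which proves the assertion on $Y_i$. The derivative of the trace is $\sum_i(1-\la_i\gamma')w_i=\sum_iJ_iw_iY_i'$. Since $w_i(0,\cdot)=P_i(\varphi)\varphi'$, we obtain from \eqref{e:J}
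\[
|e'|\le\sum_i\big(\omega_i(Y_i)+C\e_*|\varphi'(Y_i)|\big)|Y_i'|,
\]
whence $\|e'\|_{L^p}\le C\e_*\e_p$. Next, $P_i(a)e(x)$ is the integral of $P_i(a)\,du/dt$ along an $i$-characteristic. There $du/dt=\sum_{j\ne i}(\la_i-\la_j)w_j$ is annihilated by $P_i(u)$, and $|P_i(u)-P_i(a)|\le C\e_*$. By \eqref{e:claim}, $|e|\le C\e_*\e_p$.
\end{proof}

\subsection{Solutions with prescribed traces}
A \emph{layer} consists of a state $a$ and one or two segments $t=\tau+\mu x$, $0\le x\le L$. We consider finitely many layers. The unknowns are one Cauchy datum $\varphi$ for each layer, with solution $u$ given by Lemma \ref{l:cauchy}, and a vector function $\kappa$ on $[0,L]$ common to all layers. Each segment determines a curve $t=\gamma(x)$ according to its kind:
\begin{itemize}
\item \emph{fixed}: $\mu\la_i(a)\ne1$ for all $i$, and $\gamma(x)=\tau+\mu x$;
\item \emph{free}: $\mu\la_i(a)\ne1$ for all $i$, and $\gamma(x)=\tau+\mu x+\int_0^x\kappa_l$ for a specified component $\kappa_l$ of $\kappa$;
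\item \emph{$j$-characteristic}: $\mu\la_j(a)=1$, and $\gamma$ is the $j$-characteristic of $u$ through $(\tau,0)$.
\end{itemize}
With a segment we associate the intervals $I_i=\{x-\la_i(a)(\tau+\mu x):0\le x\le L\}$. For a layer with two segments we require:
\begin{enumerate}
\item[(L1)] if $\la_i(a)\ne0$, the two intervals $I_i$ are at distance greater than $4$;
\item[(L2)] if $\la_0(a)=0$, then $\la_0\equiv0$ near $a$.
\end{enumerate}
Let $\xi(x)$ be the list of the vectors $u(\gamma(x),x)-a$, one for each segment of each layer. Let $V$ be the finite-dimensional space of all values $(\xi,\kappa)$ such that, in each layer with two segments, the two entries of $\xi$ differ by an element of $\Ran A(a)$.

\begin{proposition}\label{p:match}
Let $F(\xi,\kappa)$ be a smooth $\R^M$-valued map defined near $0$, with $F(0)=0$, and let $\Lambda=DF(0)$. Assume that
\begin{enumerate}[(a)]
\item $\Lambda V=\R^M$;
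\item $\Lambda(\xi,\kappa)$ does not depend on the $E_j(a)$-component of the entry of $\xi$ belonging to any $j$-characteristic segment.
\end{enumerate}
Then there are $\delta,K>0$ such that, for every Lipschitz $\psi:[0,L]\to\R^M$ with $\|\psi\|_*\le\delta$, one can choose $\kappa$ and the data $\varphi$ so that
\[
F(\xi(x),\kappa(x))=\psi(x)\quad(0\le x\le L),\qquad \|\kappa\|_*+\sum\|\varphi-a\|_*\le K\|\psi\|_* .
\]
\end{proposition}

\begin{proof}
Fix a linear right inverse $\Lambda^\dagger:\R^M\to V$ of $\Lambda$. For each segment and each $i$, fix a smooth cut-off function $\chi_i$ equal to $1$ within distance $1$ of $I_i$ and to $0$ beyond distance $2$. Let $z$ denote the list of unknowns $\varphi-a$ and $\kappa$, and let $\|z\|_p$ be the sum of their norms. Let $\cK$ be the set of $z$ such that
\[
\|z\|_*\le K\|\psi\|_*,\qquad \|z\|_\infty\le K\|\psi\|_\infty,
\]
and each $\varphi-a$ is supported in a fixed compact interval containing the supports of all the cut-off functions. This set is convex, and it is compact for uniform convergence.

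If $K\delta$ is small enough, Lemma \ref{l:cauchy} applies to every $z\in\cK$ and to all the curves, with constants independent of $K$. Moreover $Y_i([0,L])$ lies within distance $1$ of $I_i$. Let $\ell(x)$ be the list of the sums appearing in \eqref{e:trace}, and put
\[
\cN(z)=F(\xi,\kappa)-\Lambda(\ell,\kappa).
\]
The map $F-\Lambda$ vanishes to second order at $0$. Together with \eqref{e:trace}, this gives $\|\cN(z)\|_p\le C\|z\|_*\|z\|_p$. Define
\[
h=\Lambda^\dagger\big(\psi-\cN(z)\big):[0,L]\to V,
\]
and let $h_\Gamma$ be its entry for the segment $\Gamma$.

We define a new list $\tilde z$. The function $\tilde\kappa$ is the $\kappa$-entry of $h$. In each layer,
\begin{equation}\label{e:new}
\tilde\varphi=a+\sum_\Gamma\ \sum_{i\text{ transversal to }\Gamma}\chi_i\cdot\big(P_i(a)h_\Gamma\big)\circ Y_i^{-1},
\end{equation}
where $\chi_i,Y_i$ belong to $\Gamma$ and $Y_i^{-1}$ is extended continuously by constants outside $Y_i([0,L])$. We make one exception. If the layer has two segments and $\la_0(a)=0$, then $Y_0(x)=x$ on both by (L2), and $P_0(a)h_\Gamma$ is the same on both because $h\in V$. In this case the term $i=0$ is included in \eqref{e:new} only once.

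By the bounds on $Y_i'$,
\[
\|\tilde z\|_p\le C\|h\|_p\le C_1\big(1+K^2\|\psi\|_*\big)\|\psi\|_p ,
\]
with $C_1$ independent of $K$. Take $K=2C_1$ and then $\delta\le K^{-2}$ small. The map $z\mapsto\tilde z$ then sends $\cK$ into itself.

This map is continuous for uniform convergence. Indeed, along a convergent sequence in $\cK$ the solutions are equi-Lipschitz, so they converge uniformly by uniqueness. The curves, the traces and the maps $Y_i$ then converge uniformly. So do the maps $Y_i^{-1}$, by the lower bound on $|Y_i'|$.

Schauder's theorem provides a fixed point. Apply $P_i(a)$ to \eqref{e:new} at the point $Y_i(x)$. By (L1) and the exception made above,
\[
P_i(a)\big(\varphi(Y_i(x))-a\big)=P_i(a)h_\Gamma(x)
\]
for every $\Gamma$ and every $i$ transversal to $\Gamma$. Thus $(\ell,\kappa)$ and $h$ differ only in the components described in (b). Hence $\Lambda(\ell,\kappa)=\Lambda h=\psi-\cN(z)$, which is the equation $F(\xi,\kappa)=\psi$.
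\end{proof}

\subsection{Some further properties of entropy solutions}
We use the chain rule and the slicing theorem for $BV$ functions \cite[Theorems 3.96, 3.107 and 3.108]{AFP}. Let $\widetilde D$ denote the diffuse part of a derivative. By the chain rule, a $BV$ weak solution satisfies
\begin{equation}\label{e:diff}
\widetilde D_tu=-A(u)\widetilde D_xu,
\end{equation}
and \eqref{e:RH} holds at $\mathcal H^1$-almost every jump point.

\begin{lemma}\label{l:inv}
Let all eigenvalues be linearly degenerate. There is $C$ such that the following holds for small $\rho$. If $u$ is a $BV$ weak solution with $|u|\le\rho$, and if $g$ is a $C^1$ function with $|Dg\,A|\le K$ on $B_{C\rho}$, then $|D_tg(u)|\le CK|D_xu|$ as measures.
\end{lemma}

\begin{proof}
For the diffuse parts this follows from \eqref{e:diff}. At a jump of speed $s$, Lemma \ref{l:RH} shows that the two states are joined by a path $c$ of length at most $C|u^R-u^L|$, tangent to some $E_j$, along which $\la_j=s$. Hence
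\[
\big|s\big(g(u^R)-g(u^L)\big)\big|=\Big|\int Dg(c)A(c)\,c'\Big|\le CK|u^R-u^L|,
\]
which is the inequality for the jump parts.
\end{proof}

\begin{lemma}\label{l:slice}
Let $\la_0\equiv0$, and let each eigenvalue be genuinely nonlinear or linearly degenerate. There is $C$ such that the following holds for small $\rho$. If an entropy solution with $|u|\le\rho$ drives a constant state $a$ to $0$, then $a$ is a limit of first states of chains in $B_{C\rho}$ that end at $0$.
\end{lemma}

\begin{proof}
Since $P_0A=0$, \eqref{e:diff} gives $P_0(u)\widetilde D_tu=0$. By the slicing theorem we can choose $x$ such that $c(t)=u(t,x)$ has finite variation $W$ and
\[
c(0+)=a,\qquad c(T-)=0,\qquad P_0(c)\widetilde Dc=0,
\]
and such that each jump of $c$ is an admissible jump of $u$ with nonzero speed. By Lemma \ref{l:RH}, a jump $\Delta$ of $c$ is a shock or a finite composition of contacts, of total strength $O(|\Delta|)$. In both cases $P_0(c(t-))\Delta=O(|\Delta|^2)$.

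Given $\eta>0$, divide $(0,T)$ into finitely many open intervals on each of which the variation of $c$ is at most $\eta$. List the one-sided limits at the division points in order, as $c_0=a,c_1,\dots,c_N=0$. Let $v_k$ be the variation between $c_{k-1}$ and $c_k$, so that $\sum v_k=W$. If this step corresponds to an open interval, the preceding facts give $P_0(c_{k-1})(c_k-c_{k-1})=O(v_k^2)$. The rest of $c_k-c_{k-1}$ is realized, up to $O(v_k^2)$, by successive flows of $r_1,\dots,r_m$. Thus for every $k$ there is a composition $\Psi_k$ of waves, of total strength $O(v_k)$, such that
\[
c_k=\Psi_k(c_{k-1})+O(\eta v_k).
\]
The error is zero if the step is a jump at a division point.

The maps $\Psi_k^{-1}$ have Lipschitz constants at most $1+Cv_k$ on a fixed ball. Put $b_N=0$ and $b_{k-1}=\Psi_k^{-1}(b_k)$. By induction, $|b_k-c_k|\le C\eta We^{CW}$. For small $\eta$ we have obtained a chain in $B_{C\rho}$ from $b_0$ to $0$, and $b_0\to a$ as $\eta\to0$.
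\end{proof}

\section{Local exact boundary controllability}\label{s:ctrl}

\subsection{Control along a chain}
Consider a front of the family $j$ from $a$ to $b$, with speed $1/\mu$. For $v^-$ near $a$ and $v^+$ near $b$, define
\[
R(v^-,v^+,\kappa)=
\begin{cases}
\pi_j(v^+)-\pi_j(v^-)&\text{for a contact},\\
v^+-v^--(\mu+\kappa)\big(f(v^+)-f(v^-)\big)&\text{for a shock}.
\end{cases}
\]
By Lemma \ref{l:RH}, $R(a,b,0)=0$, and the partial differentials of $R$ in $v^-$ and in $v^+$ are both onto at this point.

Let $u^-,u^+$ be Lipschitz solutions close to $a,b$. For a contact, take their traces $v^\pm(x)$ on their own $j$-characteristics through a point $(\tau,0)$. For a shock, take their traces on $t=\tau+\mu x+\int_0^x\kappa$, with $\kappa$ small. \emph{If $R(v^-,v^+,\kappa)\equiv0$, then the function equal to $u^-$ before the curve and to $u^+$ after it is an entropy solution.} Indeed, for a contact we have $\la_j(v^-(x))=\la_j(v^+(x))$, so the two characteristics coincide and \eqref{e:RH} holds on them. For a shock, $R=0$ is \eqref{e:RH}, and the strict Lax inequalities persist.

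We first carry a small perturbation across one wave, without prescribing the result.

\begin{lemma}\label{l:step}
Consider a wave from $a$ to $b$ which is a front or, if $*=\infty$, a sufficiently short wave of type (W). There are $T,\delta,C>0$ such that every Lipschitz $u_0$ with $\|u_0-a\|_*\le\delta$ is the initial state of a piecewise Lipschitz entropy solution whose final state is Lipschitz and satisfies $\|u(T)-b\|_*\le C\|u_0-a\|_*$. Likewise, every Lipschitz $u_1$ with $\|u_1-b\|_*\le\delta$ is the final state of such a solution with $\|u(0)-a\|_*\le C\|u_1-b\|_*$.
\end{lemma}

\begin{proof}
We prove the first assertion. The second is obtained in the same way, by solving from $t=T$ and exchanging the roles of the two sides. Extend $u_0-a$ to a compactly supported function on $\R$ with comparable norm.

For a front, choose $\tau,T$ so that the segment $t=\tau+\mu x$ lies in $0<t<T$. Regard it as characteristic for a contact and as fixed for a shock. Lemma \ref{l:cauchy} gives a solution $u^-$ with datum $u_0$ and with trace $v^-$ satisfying $\|v^--a\|_*\le C\|u_0-a\|_*$. We have $R(v^-,v^+,0)=g(v^+)-g(v^-)$, where $g=\pi_j$ or $g(u)=u-\mu f(u)$. Apply Proposition \ref{p:match} to the single layer formed by $b$ and this segment, with $F(\xi)=g(b+\xi)-g(b)$ and $\psi=g(v^-)-g(a)$. It yields $u^+$, which we glue to $u^-$.

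For a wave of type (W) of the family $j$ we follow \cite[Propositions 2.1 and 3.1]{CGW}. Let $\bar u=\Phi(\vartheta,a)$, where $\pt\vartheta+\la_j(\Phi(\vartheta,a))\px\vartheta=0$. We take $\vartheta(0,\cdot)$ smooth and monotone, equal to $0$ on $[0,L]$, and reaching the value $\sigma$ across the unit interval adjacent to the inflow end. For small $\sigma$ this simple wave stays smooth up to a time $T$ at which $\bar u=b$ on $[0,L]$. Solve the Cauchy problem with datum $\bar u(0)+u_0-a$, assumed smooth at first. The difference $v=u-\bar u$ satisfies
\[
\pt v+A(u)\px v=\big(A(\bar u)-A(u)\big)\px\bar u .
\]
As long as $\|v(t)\|_\infty$ is small, the derivatives of $P_i(u)v$ and $P_i(u)\px v$ along the $i$-characteristics are $O(|v|+|\px v|)$. Gronwall's inequality gives $\|v(t)\|_\infty\le C\|u_0-a\|_\infty$ on $[0,T]$. Lipschitz data are handled by mollification.
\end{proof}

We call a chain \emph{regular} if it consists of fronts, each of its states satisfies (L2), and
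\begin{equation}\label{e:reg}
\Ran D\cE+\Ran A(a_N)=\R^n .
\end{equation}
In particular, a single state at which $\la_0\ne0$ is a regular chain with $N=0$.

\begin{lemma}\label{l:main}
Let $a_0,\dots,a_N$ be a chain of fronts whose states satisfy (L2). Let $\Pi:\R^n\to\R^d$ be a linear map which sends $\Ran D\cE+\Ran A(a_N)$ onto $\R^d$. There are $T,\delta,C>0$ such that, for Lipschitz $u_0,u_1$ with
\[
\e:=\|u_0-a_0\|_*+\|u_1-a_N\|_*\le\delta,
\]
some entropy solution satisfies $u(0)=u_0$ and $\Pi u(T)=\Pi u_1$. It consists of Lipschitz solutions $u^0,\dots,u^N$ with $\|u^k(t)-a_k\|_*\le C\e$, separated by $N$ curves which cross $[0,L]$ during disjoint time intervals. For a regular chain one may take $\Pi$ to be the identity.
\end{lemma}

\begin{proof}
Step 1. Let $1/\mu_k$ be the speed of the $k$-th front and $R_k$ its map $R$. Put $\mu_0=\mu_{N+1}=0$. For $\theta$ large let
\[
\Gamma_k=\{t=k\theta+\mu_kx\}\quad(0\le k\le N+1),\qquad T=(N+1)\theta .
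\]
The $k$-th layer, $0\le k\le N$, consists of $a_k$ and the segments $\Gamma_k,\Gamma_{k+1}$. We denote its two entries by $\xi_k^-$ and $\xi_k^+$ respectively. The segments $\Gamma_0$ and $\Gamma_{N+1}$ are fixed. A contact gives a characteristic segment in both adjacent layers. A shock gives a free segment in both, with the same unknown $\kappa_k$. For large $\theta$, condition (L1) holds and the segments occupy disjoint time intervals.

We have to solve, for all $x\in[0,L]$,
\begin{equation}\label{e:system}
\begin{cases}
\xi_0^-=u_0-a_0,\\
R_k(a_{k-1}+\xi_{k-1}^+,\ a_k+\xi_k^-,\ \kappa_k)=0\qquad(1\le k\le N),\\
\Pi\xi_N^+=\Pi(u_1-a_N).
\end{cases}
\end{equation}
Let $F$ be the list of the left-hand sides and $\psi$ that of the right-hand sides. Condition (b) of Proposition \ref{p:match} holds because $\ker D\pi_j=E_j$.

Step 2. We verify (a). Given arbitrary right-hand sides for the linearization of \eqref{e:system}, take $\kappa=0$ and $\xi_k^+=\xi_k^-$ for all $k$. Since the differential of $R_k$ in its second argument is onto, we can solve successively for $\xi_0^-,\dots,\xi_N^-$. This gives an element of $V$ satisfying all the equations but the last.

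It remains to find elements of $V$ which satisfy those equations with zero right-hand sides and have an arbitrary value of $\Pi\xi_N^+$. Vary the strengths $\sigma=(\sigma_1,\dots,\sigma_N)$ about their given values, keeping $a_0$ fixed. The new states and speeds satisfy
\[
R_k\big(a_{k-1}(\sigma),a_k(\sigma),\mu_k(\sigma)-\mu_k\big)=0 .
\]
Differentiation in a direction $\dot\sigma$ shows that $\xi_k^\pm=Da_k\,\dot\sigma$, $\kappa_k=D\mu_k\,\dot\sigma$ is such an element, with $\xi_N^+=D\cE\,\dot\sigma$. We may also add any vector of $\Ran A(a_N)$ to $\xi_N^+$ alone. By the assumption on $\Pi$, (a) follows.

Proposition \ref{p:match} now solves \eqref{e:system}, and we glue the solutions of consecutive layers along their common curves.
\end{proof}

\begin{proposition}\label{p:chain}
Suppose that a chain from $a$ to $b$ contains a regular chain as a consecutive part. Then there are $T,\delta>0$ such that all Lipschitz $u_0,u_1$ with $\|u_0-a\|_*,\|u_1-b\|_*\le\delta$ are joined in time $T$ by a piecewise Lipschitz entropy solution. If the chain lies in $B_{\rho/4}$, we can arrange that $\sup_t\|u(t)\|_{BV}\le\rho$.
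\end{proposition}

\begin{proof}
Subdivide the waves of type (W) outside the regular part into short ones. When $*=1$ these are contacts. Apply Lemma \ref{l:step} forward from $u_0$ along the waves preceding the regular part, and backward from $u_1$ along the waves following it. Join the two resulting states by Lemma \ref{l:main}.

At each time, at most one wave of the chain is in $[0,L]$. If the chain lies in $B_{\rho/4}$, we thus have $\sup|u(t)|\le\rho/4+C\delta$ and $\TV(u(t))\le\rho/2+C\delta$. It suffices to decrease $\delta$.
\end{proof}

\subsection{Linearly degenerate systems---proof of Theorem \ref{t:LD}}
We take $*=1$ and assume, as we may, that $\rho$ is small. It is enough to construct solutions for Lipschitz data. Indeed, $BV$ data are $L^1$ limits of Lipschitz data with no larger $BV$ norm, and $T,\delta$ do not depend on the Lipschitz constants. The solutions are bounded by $\rho$ in $BV$, hence equi-Lipschitz in time with values in $L^1$. By Helly's theorem a subsequence converges in $C([0,T];L^1)$ to a weak solution with the same bound. Its jumps are contact discontinuities by Lemma \ref{l:RH}.

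We need the following local form of Sussmann's orbit theorem \cite{Sus}.

\begin{lemma}\label{l:orbit}
For every open neighborhood $U$ of $0$ there are a submanifold $\Sigma\subset\cO_U$ through $0$, to which $r_1,\dots,r_m$ are tangent, and a chain of type (W) in $U$ from $0$ to $0$ with $\Ran D\cE=T_0\Sigma$.
\end{lemma}

\begin{proof}
Among the chains of type (W) in $U$ starting at $0$, take one of maximal rank $d$ and append its reverse. Flows are local diffeomorphisms, so the resulting closed chain also has rank $d$. By maximality the rank is $d$ for all nearby strengths. The corresponding end points therefore form a $d$-dimensional submanifold $\Sigma$. If some $r_l$ were not tangent to $\Sigma$ at one of these points, appending its flow with strength zero would give rank $d+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:LD}]
Step 1 (sufficiency in (i)). Let $U=B_{\rho/4}$. If $\cO_U$ contains a state with $\la_0\ne0$, we go to this state and back, and Proposition \ref{p:chain} applies.

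Otherwise $\cO_U$ contains an open neighborhood $U'$ of $0$ on which $\la_0\equiv0$. By hypothesis $\cO_{U'}$ is then a neighborhood of $0$. It is the union of the images of countably many smooth end-point maps, so by Sard's theorem some chain in $U'$ starting at $0$ has rank $n$. This chain is regular. We append its reverse and apply Proposition \ref{p:chain}.

Step 2 (necessity in (i)). Suppose that $\cO_U$ is not a neighborhood of $0$ and that $\la_0=0$ on it. The manifold $\Sigma$ of Lemma \ref{l:orbit} then has dimension less than $n$. Near $0$ write $\Sigma=\{\zeta=0\}$, with $\zeta$ a submersion. On $\Sigma$ the range of $A$ is spanned by $r_1,\dots,r_m$, so $D\zeta\,A=0$ there. Consequently $|D\zeta\,A|\le C|\zeta|$ near $0$. The functions
\[
g_\eta=\log\big(1+|\zeta|^2/\eta^2\big)
\]
thus satisfy $|Dg_\eta\,A|\le C$ uniformly in $\eta>0$. If $u(0)=0$ and $\sup_t\|u(t)\|_{BV}\le\rho$ with $\rho$ small, Lemma \ref{l:inv} gives
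\[
\int_0^Lg_\eta(u(T,x))\,dx\le CT\rho .
\]
Letting $\eta\to0$, we find that $u(T,x)\in\Sigma$ for a.e.\ $x$. Constant states outside $\Sigma$ are therefore never reached.

Step 3 (proof of (ii)). Since $DI\,A=0$, Lemma \ref{l:inv} with $K=0$ shows that $I(u(t,\cdot))$ is independent of $t$. This proves necessity.

Conversely, take $\Sigma$ and the closed chain of Lemma \ref{l:orbit} with $U=B_{\rho/4}$. All brackets of $r_1,\dots,r_m$ are tangent to $\Sigma$, and $I$ is constant on $\Sigma$. Hence $\Ran D\cE=T_0\Sigma=\ker DI(0)$. Choose a linear map $\Pi$ which is an isomorphism from this space onto $\R^d$. Then $(\Pi,I)$ is injective on a neighborhood of $0$ independent of $\rho$. Lemma \ref{l:main} and the approximation argument above give a solution with $u(0)=u_0$, $\Pi u(T)=\Pi u_1$ and $\sup_t\|u(t)\|_{BV}\le\rho$. If $I(u_0)=I(u_1)$, then also $I(u(T))=I(u_1)$, and so $u(T)=u_1$.
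\end{proof}

\begin{remark}\label{r:bc}
If $\la_0\equiv0$, vertical lines are $0$-characteristics. The last estimate in \eqref{e:claim} then bounds the variation of $u(\cdot,x)$ in each layer, uniformly in $x$, and this bound survives the passage to the limit. Our solutions therefore have boundary traces of bounded variation in time. For boundary conditions $b_1(u)=g_1$ at $x=0$ and $b_2(u)=g_2$ at $x=L$, with $b_1,b_2\in C^1$, they solve the mixed problem with the $BV$ controls $g_1=b_1(u(\cdot,0+))$ and $g_2=b_2(u(\cdot,L-))$.
\end{remark}

\subsection{General systems---proof of Theorems \ref{t:gen} and \ref{t:gas}}
Here $*=\infty$. Shocks cannot be reversed, so we replace Lemma \ref{l:orbit} by Krener's accessibility argument \cite{Kre}. With each wave map $\Phi$ we associate the vector fields
\[
Z_\sigma(u)=\big(D_u\Phi(\sigma,u)\big)^{-1}\partial_\sigma\Phi(\sigma,u).
\]
For the flow of $r_l$ we have $Z_\sigma=r_l$. For a shock, $Z_0$ is a nonvanishing eigenvector field of its family.

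\begin{lemma}\label{l:krener}
Let each eigenvalue be genuinely nonlinear or linearly degenerate in a small ball $U'$. Let $d$ be the maximal rank of the chains of fronts in $U'$ starting at its center. There is a $d$-dimensional submanifold $\Sigma\subset U'$ such that $Z_\sigma(u)\in T_u\Sigma$ for every contact or shock map, every $u\in\Sigma$ and all sufficiently small $\sigma\ge0$.
\end{lemma}

\begin{proof}
The admissible strengths form an open set. As before, the end points of the chains close to one of rank $d$ form a $d$-dimensional submanifold $\Sigma$. Append a front of small strength $\sigma>0$ to such a chain ending at $u$. The differential of the new end-point map has range $D_u\Phi(\sigma,u)\big(T_u\Sigma+\R Z_\sigma(u)\big)$. By maximality $Z_\sigma(u)\in T_u\Sigma$, and the case $\sigma=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}]
Step 1 (proof of (i)). For small $\rho$ we have $\Lie=\R^n$ throughout $U=B_{\rho/4}$. By the Chow--Rashevskii theorem (see \cite{Cor,Sus}), any two states of $U$ are joined by a chain of type (W) in $U$. By Proposition \ref{p:chain}, it is thus enough to find a regular chain somewhere in $U$.

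If $\la_0\not\equiv0$ in $U$, a single state will do. Otherwise choose a ball $U'\subset U$ in which each eigenvalue is genuinely nonlinear or linearly degenerate. Such a ball is found by shrinking once for each simple eigenvalue. In Lemma \ref{l:krener} the fields $r_1,\dots,r_m$ are tangent to $\Sigma$, hence so are their brackets, and $d=n$. A chain of fronts of this rank is regular.

Step 2. In (ii), (a) clearly implies (b). Consider the statement
\begin{enumerate}
\item[(c$'$)] for every open neighborhood $U$ of $0$, the \emph{closure} of the set of first states of chains in $U$ ending at $0$ is a neighborhood of $0$.
\end{enumerate}
It follows from (b) by Lemma \ref{l:slice}, and trivially from (c). We show that it implies (a) and (c).

The fields $Z_\sigma(u)$ are analytic in $(\sigma,u)$ for $|\sigma|<\sigma_0$ and $u$ in a fixed ball around $0$. Let $\mathfrak g$ be the Lie algebra generated by all of them, for all wave maps. By Nagano's theorem \cite{Nag}, a Lie algebra of analytic vector fields has an integral manifold through each point. Thus there is a submanifold $\Sigma_0\ni0$, closed in a small ball, with $T_u\Sigma_0=\mathfrak g(u)$ at each of its points.

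The curve $c(\sigma)=\Phi(\sigma,\cdot)^{-1}(b)$ solves $c'=-Z_\sigma(c)$. So, for a wave close to $0$, the first state belongs to $\Sigma_0$ whenever the last one does. For small $U$, all chains in $U$ ending at $0$ therefore start on $\Sigma_0$. By (c$'$), $\mathfrak g(0)=\R^n$.

Step 3. Let $U=B_{\rho/4}$. Choose a ball $U'\subset U$ centered at $0$, contained in the closure described in (c$'$), and on which $\mathfrak g=\R^n$. In Lemma \ref{l:krener}, the relation $Z_\sigma(u)\in T_u\Sigma$ extends to all $|\sigma|<\sigma_0$ by analyticity. The fields $r_l$ are also tangent to $\Sigma$. Hence $\mathfrak g$ is tangent to $\Sigma$, and $d=n$.

The end points of the chains of fronts of rank $n$ in $U'$ starting at $0$ thus contain an open subset of $U'$. By the choice of $U'$, one of them is joined to $0$ by a chain in $U$. We obtain a chain in $U$ from $0$ to $0$ whose first part is regular, and Proposition \ref{p:chain} gives (a). This closed chain has rank $n$, since wave maps are local diffeomorphisms in $u$. By the implicit function theorem, its strengths can be adjusted so that it leads from any state near $0$ to $0$. This is (c).
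\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gas}]
For \eqref{e:gas}, $\la_0\equiv0$, the two moving fields are genuinely nonlinear, and $\Ran A=\ker DS$. The level surfaces of $S$ are connected and $r_1,r_2$ span their tangent planes. Hence any two states of equal entropy are joined by a chain of type (W).

Across a weak shock of strength $\sigma$ the entropy increases by $c\sigma^3+O(\sigma^4)$, where $c>0$ depends continuously on the state \cite[Chapter 8]{Daf}. Let us return to $(\tau,v)=(1,0)$ by waves of type (W) before each shock. By compactness of $[S(a),S(b)]$, finitely many weak shocks raise the entropy exactly to $S(b)$. This yields a chain from $a$ to $b$ containing at least one shock. That shock alone satisfies \eqref{e:reg}, because $dS/d\sigma>0$ for small $\sigma>0$. Proposition \ref{p:chain} applies.
\end{proof}

\subsection{Lipschitz solutions---proof of Theorem \ref{t:no}}
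The derivative of a standing wave created by a Lipschitz solution behaves like a convolution of two bounded functions. The theorem will follow from the next lemma, which adapts a classical property of such convolutions.

\begin{lemma}\label{l:hilbert}
Under the assumptions of Theorem \ref{t:no}, let $u$ be a Lipschitz solution with $u(0)=0$. Put $z=P_0(u(T))\px u(T)$ and let $0<x_0<L$. For small $h>0$,
\begin{equation}\label{e:pv}
\sup_{0<\e<h}\Big|\int_{\e<|\xi|<h}z(x_0+\xi)\frac{d\xi}{\xi}\Big|<\infty .
\end{equation}
\end{lemma}

To deduce the theorem, take $0\ne r\in E_0(0)$ and an odd continuous function $\omega$ with $\omega(\xi)=1/|\log\xi|$ for small $\xi>0$. For small $\eta>0$ put
\[
u_1(x)=\eta\,r\int_0^{x-x_0}\omega(\xi)\,d\xi .
\]
The $C^1$ norm of $u_1$ is $O(\eta)$, and $P_0(u_1)u_1'=\eta\,\omega(\xi)r+O(|\xi|)$ at $x_0+\xi$. This violates \eqref{e:pv}, since $\int_0d\xi/(\xi|\log\xi|)=\infty$.

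\begin{proof}[Proof of Lemma \ref{l:hilbert}]
In this proof constants may depend on $u$.

Step 1. For $j\ne0$ put $\mu_j=1/\la_j(u)$ and $q_j=P_j(u)\pt u$, so that $w_j=-\mu_jq_j$. Separating the terms containing $w_0$ in \eqref{e:w}, we get
\[
\pt w_0=B(u)[\pt u]\,w_0+\sum c_{jl}(u)[q_j,q_l],\qquad B(u)[v]\,w=DP_0[v]\,w-DP_0[w]\,v .
\]
Here and below the sum runs over distinct moving families $j,l$, and the bilinear maps $c_{jl}(u)$ are smooth in $u$. For a.e.\ $x$ this is a linear differential equation in $t$. The map $t\mapsto w_0(t,\cdot)$ is weakly-$*$ continuous in $L^\infty$, so the initial and final values are $0$ and $z(x)$.

Let $G_x(t,s)$ be the fundamental matrix of this equation, and let $\beta_x(t)=\int_0^tB(u)[\pt u]\,ds$ be the primitive of its coefficient on the line $x$. An integration by parts gives $\sup_t|\beta_x-\beta_{x'}|\le C|x-x'|$. A second integration by parts, in
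\[
G_x(T,t)-G_{x'}(T,t)=\int_t^TG_x(T,s)\,(\beta_x-\beta_{x'})'(s)\,G_{x'}(s,t)\,ds,
\]
shows that $G_x(T,t)$ is Lipschitz in $x$. It is clearly Lipschitz in $t$. Hence
\begin{equation}\label{e:z}
z(x)=\sum\int_0^TC_{jl}(t,x)[q_j,q_l]\,dt
\end{equation}
with Lipschitz coefficients $C_{jl}$.

Step 2. Extend $u$ continuously to $t\in\R$, independently of $t$ for $t\le0$ and for $t\ge T$. Let $t=\theta_j(y,\xi)$ solve $dt/d\xi=\mu_j(t,x_0+\xi)$ with $\theta_j(y,0)=y$. For small $\xi$ this flow is bi-Lipschitz, and its difference quotients in $y$ are $1+O(|\xi|)$.

In the rectangle, \eqref{e:w} reads $\px q_j+\pt(\mu_jq_j)=-Q_j\in L^\infty$. In the coordinates $(y,\xi)$ this says that $\partial_\xi(q_j\,\partial_y\theta_j)$ is bounded. So there is $b_j\in L^\infty(0,T)$ such that
\[
q_j\big(\theta_j(y,\xi),x_0+\xi\big)=b_j(y)+O(|\xi|)
\]
for a.e.\ $(y,\xi)$ with $C|\xi|<y<T-C|\xi|$. Extend $b_j$ by zero.

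Define $s=s_{jl}(y,\xi)$ by $\theta_l(y+s,\xi)=\theta_j(y,\xi)$, and substitute $t=\theta_j(y,\xi)$ in \eqref{e:z}. The times within $O(|\xi|)$ of $0$ or $T$ contribute $O(|\xi|)$. Thus, for a.e.\ $\xi$,
\begin{equation}\label{e:conv}
z(x_0+\xi)=\sum\int_0^TC_{jl}(y,x_0)\big[b_j(y),\,b_l(y+s_{jl}(y,\xi))\big]\,dy+O(|\xi|).
\end{equation}

Step 3. For each $y$, the function $s$ is Lipschitz in $\xi$ and vanishes at $\xi=0$. It satisfies $\partial_\xi s=\nu(y)+O(|\xi|)$, where $\nu(y)=(\mu_j-\mu_l)(y,x_0)$ is bounded away from zero. For small $h$ it is therefore bi-Lipschitz on $(-h,h)$, and $\partial_\xi s/s=1/\xi+O(1)$. It follows that
\[
\Big|\int_{\e<|\xi|<h}b_l(y+s)\frac{d\xi}{\xi}\Big|
\le\Big|\int_{|\nu|\e<|s|<|\nu|h}b_l(y+s)\frac{ds}{s}\Big|+C\le2H^*b_l(y)+C,
\]
where $H^*b(y)=\sup_{\e>0}\big|\int_{|s|>\e}b(y+s)\,ds/s\big|$. The maximal Hilbert transform $H^*$ is bounded on $L^2(\R)$ \cite[Chapter II]{Ste}, so the right-hand side is integrable on $(0,T)$. Together with \eqref{e:conv} and Fubini's theorem, this proves \eqref{e:pv}.
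\end{proof}

\subsection{Examples}
In the following systems $\la_0\equiv0$. By Theorem \ref{t:no}, none of them is locally exactly controllable in the class of $C^1$ solutions.

\begin{example}[Two moving families and arbitrarily many equations]
The system
\[
\pt v+\px v=0,\qquad \pt w-\px w=0,\qquad \pt z_k+\px(v^kw)=0\quad(1\le k\le n-2)
\]
has the constant eigenvalues $1,-1,0$. Its moving eigenvectors are
\[
r_1=\partial_v+\sum kv^{k-1}w\,\partial_{z_k},\qquad r_2=\partial_w-\sum v^k\partial_{z_k}.
\]
At the origin $(\operatorname{ad}r_1)^kr_2=-2\,k!\,\partial_{z_k}$ for $1\le k\le n-2$, so $\Lie(0)=\R^n$. By Theorem \ref{t:LD} the system is locally exactly controllable for $BV$ data, with one incoming component at each end.
\end{example}

\begin{example}[A linearly degenerate system with a convex entropy]
A planar Hookean string transported at the speed of its longitudinal waves obeys
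\[
\pt p+\px(p-v)=0,\qquad \pt v+\px\big(v-p+p/|p|\big)=0,\qquad p,v\in\R^2,\quad|p|>1 .
\]
The eigenvalues are $0$, $1\pm\sqrt{1-1/|p|}$ and $2$. All are linearly degenerate, and $|v|^2+(|p|-1)^2$ is an entropy with positive definite Hessian. Write $e=p/|p|=(\cos\vartheta,\sin\vartheta)$. The moving eigenvectors span the kernel of $\alpha=d|p|+e\cdot dv$, and
\[
\alpha\wedge d\alpha=\alpha\wedge d\vartheta\wedge(e^\perp\cdot dv)\ne0 .
\]
Hence $\Lie=\R^4$, and the system is locally exactly controllable for $BV$ data near every equilibrium.
\end{example}

\begin{example}[Controllability without brackets]
The system
\[
\pt v+\px\big(v+\tfrac12v^2\big)=0,\qquad \pt z+\px\big(\tfrac13v^3+\tfrac14v^4\big)=0
\]
has a single moving field near $0$. Waves of type (W) change $v$ freely and preserve $I=z-v^3/3$. A shock leads from $v$ to $v'>v$ and changes $I$ by
\[
\frac{\bar v\,(v'-v)^3}{6(1+\bar v)},\qquad \bar v=\frac{v+v'}2 .
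\]
In every neighborhood of $0$, this quantity takes all sufficiently small values of both signs. Condition (c) of Theorem \ref{t:gen} holds, so the system is locally exactly controllable for Lipschitz data, although $\dim\Lie=1$.
\end{example}

\end{document}
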